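# Exact Thresholds of Joint Risk Minimization in the Multi-Modal Spiked Matrix-Tensor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimizer of the joint loss for a spiked matrix and a spiked tensor that share one factor. Using a message passing algorithm as a proxy for this estimator, Tabanelli, Mergny, Zdeborová and Krzakala concluded that any positive weight on the tensor worsens the weak recovery thresholds. We determine how far that conclusion can be improved. Up to an explicit critical weight, the minimizer recovers the matrix all the way to the spectral threshold. At one explicit positive weight it also reaches the Bayes-AMP threshold for the tensor, with no curriculum. A lower bound shows that the critical weight is sharp, and for weak tensors we find the exact threshold beyond it. As an example, there is a window of noise levels in which maximum likelihood is asymptotically orthogonal to every signal, while PCA on the matrix alone succeeds.

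## 1 Introduction

The usual way to learn from several modalities is to add their losses and minimize the sum. If this performs poorly, the fault may lie with the optimizer or with the loss. The distinction matters, because a better optimizer repairs only the first kind of failure.

Here we separate the two in the solvable model of Tabanelli, Mergny, Zdeborová and Krzakala [1], by analyzing the minimizer directly.

**The matrix-tensor model —** The signals $u^\star,v^\star,x^\star,y^\star$ are independent and uniform on the spheres of radius $\sqrt{N_k}$ in $\mathbb R^{N_k}$, $k=1,\dots,4$. We let $N=N_1\to\infty$ with $N_k/N\to\alpha_k>0$, so $\alpha_1=1$. One observes
$$Y_m=\sqrt{\Delta_m}\,Z+\frac{u^\star v^{\star T}}{\sqrt N},\qquad Y_t=\sqrt{\Delta_t}\,\underline Z+\frac{u^\star\otimes x^\star\otimes y^\star}{N},$$
where the noise entries are independent standard Gaussians. Joint empirical risk minimization (ERM) minimizes, over the same spheres,
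$$\mathcal L_\rho=\frac1{2\Delta_m}\Big\|Y_m-\frac{uv^T}{\sqrt N}\Big\|_F^2+\frac1{2\rho\Delta_t}\Big\|Y_t-\frac{u\otimes x\otimes y}{N}\Big\|_F^2 .$$
The case $\rho=1$ is maximum likelihood. Set
$$A=\sqrt{\alpha_2},\qquad C=\sqrt{\alpha_3\alpha_4},\qquad q=\frac{\alpha_2-\Delta_m^2}{\alpha_2+\Delta_m},\qquad \kappa=\frac{\alpha_3\alpha_4\Delta_m}{\rho^2\alpha_2\Delta_t}.$$
We call $\kappa$ the *weight* of the tensor. It is the ratio of the noise variances in the two terms of the loss.

By [1], Bayesian approximate message passing (Bayes-AMP) has thresholds $\Delta_m=A$ for the matrix and $\Delta_t=Cq$ for the tensor. A sequential spectral method attains both. The maximum likelihood variant ML-AMP, used there as a proxy for ERM, has the same thresholds with $\alpha_2$ replaced by $\alpha_2/(1+\kappa)$. Both are strictly worse for every $\kappa>0$.

**Main results —** We assume $\alpha_2\ge1$ throughout, as in the simulations of [1]. The ratios $\alpha_3,\alpha_4$ are arbitrary.

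i) ERM recovers the matrix whenever $\kappa<\kappa_m(\Delta_m)$, for an explicit function $\kappa_m$. When the tensor signal is weak, it recovers nothing for $\kappa>\kappa_m(\Delta_m)$ (Theorem 3.1). This boundary is always strictly better than that of ML-AMP.

ii) As $\Delta_m\uparrow A$, the weight that ML-AMP tolerates vanishes, whereas $\kappa_m$ tends to a constant $\kappa_*>0$. So ERM loses nothing in the matrix threshold for $\kappa\le\kappa_*$, and we prove that $\kappa_*$ cannot be increased (Theorem 4.1). Maximum likelihood falls on either side, depending on $\Delta_t$ (Corollary 4.2).

iii) At an explicit weight $\kappa_t(\Delta_m)>0$, ERM recovers all four signals for every $\Delta_t<Cq$ (Theorem 5.1).

These results do not contradict the analysis of ML-AMP in [1]. They show that its thresholds differ from those of the loss. We make no claim that the minimizer can be computed efficiently.

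**Related works —**

**Maximum likelihood in spiked tensors** was solved by Jagannath, Lopatto and Miolane [2] for a single symmetric tensor, where it attains the information-theoretic threshold. Corollary 4.2 shows that this can fail with two modalities. Landscapes and descent algorithms for symmetric models are studied in [3, 4]. Replica symmetry breaking in ERM for multi-index models is studied in [5].

**Multi-species spherical spin glasses** describe the noise in $\mathcal L_\rho$, whose covariance is not convex. Variational formulas for such free energies were recently proved by Chen and Mourrat [6] and by Chen, Issa and Mourrat [7]. To locate a recovery threshold one still has to solve the model. We do this with two matching bounds and do not use those formulas.

**The tools** have the following sources. The comparison with single-species models through Talagrand's positivity principle follows Issa [8] and Bates and Sohn [9]. Applying Slepian's inequality to exponential moments is an idea of Stojnic [10]. Building a ground state from orthogonal pieces follows Subag [11] and Huang and Sellke [12]. Appendix D is a quiet planting argument [13].

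## 2 Definitions

**Notations —** We write $w=(w_1,\dots,w_4)=(u,v,x,y)$. The signals normalized to unit length are $e_1,\dots,e_4$, and the overlaps are $\mu_k=\langle w_k,e_k\rangle/\|w_k\|$. "W.h.p." means with probability tending to one. Random $o(1)$ terms vanish in probability.

With $\lambda^2=\alpha_2/\Delta_m$ and $\tau^2=\alpha_3\alpha_4/\Delta_t$, the normalized data are
$$M=Z/\sqrt N+\lambda e_1e_2^T,\qquad T=\underline Z/\sqrt N+\tau\, e_1\otimes e_3\otimes e_4 .$$
Expand the squares in $\mathcal L_\rho$ and rescale each $w_k$ to unit length. Up to a term independent of $w$ and a uniform $o(1)$, the function $-\mathcal L_\rho/(\lambda N)$ equals
$$H_{\lambda,\tau}(w)=M(u,v)+\sqrt\kappa\,T(u,x,y).$$
In proofs we vary $\lambda$ and $\tau$ at fixed $\kappa$.

The function $\Lambda(a)=(1+a)(\alpha_2+a)/a$ is strictly decreasing on $(0,A]$. Let $u_0,v_0$ be the top singular vectors of $M$, signed so that $\langle u_0,e_1\rangle\ge0$. We use the BBP transition [14] in the following form.

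- If $\Delta_m<A$, then $\|M\|^2\to\Lambda(\Delta_m)$ and $\langle u_0,e_1\rangle^2\to q$. The second squared singular value tends to $\Lambda(A)$.
- If $\lambda^2\le A$, then $\|M\|^2\to\Lambda(A)$.

**Definition 2.1.** An *$\varepsilon$-minimizer* is a point with $\mathcal L_\rho\le\min\mathcal L_\rho+\varepsilon N$.

- ERM *recovers the matrix* if, for some $\varepsilon>0$, w.h.p. all $\varepsilon$-minimizers have $|\mu_1\mu_2|\ge\varepsilon$. It *recovers the tensor* if the same holds for $|\mu_1\mu_3\mu_4|$.
- *Near-minimizers satisfy $f\to f_0$* if for every $\delta>0$ there is $\varepsilon>0$ such that w.h.p. all $\varepsilon$-minimizers have $|f-f_0|\le\delta$.
- ERM is *blind* if near-minimizers satisfy $\mu_k\to0$ for all $k$.

We use the same language for near-maximizers of $H_{\lambda,\tau}$.

**The auxiliary problem —** Let $g(p)=-p-\log(1-p)$. For $(a,c)$ in $\mathcal D=(0,A]\times[0,C]\setminus\{(A,C)\}$, define
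$$b=b(a,c)=\inf_{p\in(0,1)^4}\frac{\sum_k\alpha_kg(p_k)-ap_1p_2-cp_3p_4}{p_1p_3p_4}. \tag{2.1}$$
Taking $p_1=p_3=p_4=1/2$ and $p_2\to0$ gives $b<\Delta_0:=2(1+\alpha_3+\alpha_4)$. Let $t$ be the minimizer in (2.1), and put
$$s_1=\frac cb,\qquad s_2=\frac{1+a}{\alpha_2+a}\,s_1,\qquad r=(s_1+t_1,\ s_2+t_2,\ t_3,\ t_4),\qquad \kappa(a,c)=\frac{b\,t_3t_4}{a\,r_2}.$$

**Lemma 2.2.** The infimum (2.1) is positive and is attained at a unique point $t$, which is continuous on $\mathcal D$. We have $\kappa(a,c)\to0$ as $(a,c)\to(A,C)$. Moreover
$$\kappa_m(a):=\kappa(a,0)=\frac{\alpha_2+at_1}{a^2(1-t_1)}-1 \tag{2.2}$$
is strictly decreasing on $(0,A]$ and tends to infinity as $a\to0$.

The proof is in App. A.

Write $\xi(p)=ap_1p_2+bp_1p_3p_4+cp_3p_4$. By construction,
$$\xi(p)\le\sum_k\alpha_kg(p_k)\ \text{ on }[0,1)^4,\quad\text{with equality at }t,\qquad\text{hence}\quad \partial_k\xi(t)=\frac{\alpha_kt_k}{1-t_k}. \tag{2.3}$$

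**Ground-state bounds —** Suppose that $\kappa=\kappa(a,c)$. Rescaling the vectors to $\mathcal S=\{w:\|w_k\|^2=r_k\}$ turns $\sqrt{ar_1r_2}\,H_{\lambda,\tau}$ into
$$\bar H_{\lambda,\tau}(w)=\sqrt a\,M(u,v)+\sqrt b\,T(u,x,y),\qquad w\in\mathcal S .$$
On $\mathcal S$ we write $\nu_k=\langle w_k,e_k\rangle$. Define
$$\ell_k=-\log(1-t_k),\qquad \mathcal E=(1+a)s_1+\sum_k\alpha_k\ell_k .$$

**Proposition 2.3.** If $c=0$, then $\max\bar H_{\lambda,\tau}\ge\mathcal E-o(1)$ for all $\lambda,\tau\ge0$. If $c>0$ and $\Delta_m\le a<A$, then for all $\nu_3\in[0,t_3)$ and $\nu_4\in[0,t_4)$,
$$\max\bar H_{\lambda,\tau}\ge\mathcal E+\tau\sqrt{cq}\,\nu_3\nu_4-\alpha_3g(\nu_3)-\alpha_4g(\nu_4)-o(1).$$

For the converse, view $w$ as one vector in $\bigoplus_k\mathbb R^{N_k}$. Let $I_1$ be the projector on the $u$ block, and let
$$B=\begin{pmatrix}(1+a)I&-\sqrt aM\\-\sqrt aM^T&(\alpha_2+a)I\end{pmatrix}\oplus\alpha_3I\oplus\alpha_4I .$$
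Call a matrix *uniformly positive* if w.h.p. its least eigenvalue exceeds a positive constant. By the Schur complement, $B$ is uniformly positive when $\lim\|M\|^2<\Lambda(a)$.

**Proposition 2.4.** Let $a<A$ and let $|h|$ be small. Let $P$ be a symmetric matrix of bounded rank and norm, depending only on $M$ and the signals. If $B+hI_1-P$ is uniformly positive, then
$$\max_{w\in\mathcal S}\Big[\bar H_{\lambda,0}(w)+\tfrac12w^TPw\Big]\le\mathcal E+\tfrac12hs_1+O(h^2)+o(1).$$
The constant in $O(h^2)$ depends only on $a$, $c$ and the $\alpha_k$.

These propositions are proved in Apps. B and C.

## 3 The matrix threshold of joint risk minimization

The null fixed point of ML-AMP is unstable when $\kappa<\alpha_2/\Delta_m^2-1$. This is (2.2) with $t_1$ set to zero. The threshold of the minimizer keeps $t_1>0$.

**Theorem 3.1.** Let $\Delta_m<A$.

(i) If $\kappa<\kappa_m(\Delta_m)$, then ERM recovers the matrix, for every $\Delta_t$.

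(ii) If $\kappa>\kappa_m(\Delta_m)$ and $\Delta_t\ge\Delta_0$, then ERM is blind.

**Proof.** (i) Along the segment from $(\Delta_m,0)$ to $(A,C)$, the function $\kappa(a,c)$ moves continuously from $\kappa_m(\Delta_m)$ to $0$. Hence
$$\kappa=\kappa(a,c)\quad\text{with}\quad\Delta_m\le a<A,\quad c>0. \tag{3.1}$$
Proposition 2.3 gives $\max\bar H_{\lambda,\tau}\ge\mathcal E-o(1)$.

For $\lambda=0$ we have $\|M\|^2\to\Lambda(A)<\Lambda(a)$. So Proposition 2.4 applies with $P=0$ and a small *negative* $h$. Since $s_1>0$, it places $\max\bar H_{0,0}$ below $\mathcal E$ by a constant. Thus, for some $\gamma>0$, w.h.p.
$$\max H_{\lambda,\tau}\ge\max H_{0,0}+2\gamma .$$

We claim that also $\max H_{\lambda,\tau}\ge\max H_{0,\tau}+\gamma'$ w.h.p., for some $\gamma'>0$. This is clear if $\max H_{0,\tau}\le\max H_{0,0}+\gamma$. Otherwise the maximizer of $H_{0,\tau}$ has $\sqrt\kappa\,\tau|\mu_1|\ge\gamma$. This maximizer is independent of $e_2$, so $\langle v,e_2\rangle$ and $u^TZe_2/\sqrt N$ are $o(1)$. Replace $v$ by the normalization of $v\cos\phi+\operatorname{sign}(\mu_1)\,e_2\sin\phi$. This gives
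$$\max H_{\lambda,\tau}\ge\max H_{0,\tau}+\lambda|\mu_1|\sin\phi-(1+A)(1-\cos\phi)-o(1),$$
and a small $\phi>0$ proves the claim.

Since $H_{\lambda,\tau}-H_{0,\tau}=\lambda\mu_1\mu_2$, every point within $\gamma'/2$ of $\max H_{\lambda,\tau}$ has $\lambda\mu_1\mu_2\ge\gamma'/2$.

(ii) By Lemma 2.2, $\kappa=\kappa(a,0)$ for some $a<\Delta_m$. Then $\Lambda(\Delta_m)<\Lambda(a)$, so $B$ is uniformly positive. For small $\eta>0$, apply Proposition 2.4 with $h=0$ and
$$P=\eta(e_1e_1^T+e_2e_2^T)+(1-\eta)(\alpha_3e_3e_3^T+\alpha_4e_4e_4^T).$$
The tensor signal obeys
$$|\bar H_{\lambda,\tau}-\bar H_{\lambda,0}|=\sqrt b\,\tau|\nu_1\nu_3\nu_4|\le\frac12\sqrt{\frac{b\nu_1^2}{\Delta_t}}\,(\alpha_3\nu_3^2+\alpha_4\nu_4^2). \tag{3.2}$$
Here $b\nu_1^2\le bt_1<\Delta_t$, so the square root is at most $1-2\eta$ for small $\eta$. Uniformly on $\mathcal S$ we obtain
$$\bar H_{\lambda,\tau}\le\mathcal E+o(1)-\frac\eta2\big(\nu_1^2+\nu_2^2+\alpha_3\nu_3^2+\alpha_4\nu_4^2\big).$$
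By Proposition 2.3 the maximum is at least $\mathcal E-o(1)$. Hence near-maximizers have $\nu_k\to0$ for all $k$. ∎

The proof of (ii) also applies with $\tau=0$, and with $\lambda=\tau=0$. In each case the maximum is $\mathcal E+o(1)$.

## 4 Maximum likelihood and the critical weight

We now ask when joint training costs anything at all, and allow much stronger tensor signals. Define
$$\kappa_*=\kappa(A,0),\qquad b_*=b(A,0),\qquad \Delta_*=\alpha_3\alpha_4/b_* .$$
By (2.1), $\Delta_*$ is the tensor noise level below which the Bayesian potential of [1, App. E], at $\Delta_m=A$, takes positive values.

**Theorem 4.1.** Let $\Delta_t>\Delta_*$.

(i) If $\kappa\le\kappa_*$, then ERM recovers the matrix for $\Delta_m<A$, and does not for $\Delta_m>A$.

(ii) For every $\kappa_0>\kappa_*$ there is $\eta>0$ such that ERM is blind whenever $\kappa\ge\kappa_0$ and $\Delta_m>A-\eta$.

**Proof.** Let $\Gamma(\lambda,\tau)=\mathbb E\max H_{\lambda,\tau}$. The maximum concentrates around this value. The function $\Gamma$ is convex and even in each argument, so $\Gamma\ge\Gamma(0,0)$. Therefore
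$$\mathcal C=\{(\lambda,\tau):\ \Gamma(\lambda,\tau)-\Gamma(0,0)\to0\}$$
is convex. Appendix D shows that, for every $\kappa$, it contains the open rectangle $\mathcal O=\{\lambda^2<A,\ \tau^2<b_*\}$. The hypothesis on $\Delta_t$ says that $\tau^2<b_*$.

(i) If $\Delta_m<A$, then $\kappa\le\kappa_*<\kappa_m(\Delta_m)$ and Theorem 3.1(i) applies. If $\Delta_m>A$, then $(\lambda\pm\delta,\tau)\in\mathcal O$ for small $\delta$. Adding $\pm\delta\mu_1\mu_2$ then changes the maximum by $o(1)$, so near-maximizers have $\mu_1\mu_2\to0$.

(ii) Choose $\Delta_1<A$ with $\kappa_m(\Delta_1)<\kappa_0$, and put $\lambda_1^2=\alpha_2/\Delta_1>A$. For every $\kappa\ge\kappa_0$, the remark after Theorem 3.1 gives $(\lambda_1,0)\in\mathcal C$.

The convex hull of $\mathcal O$ and $(\lambda_1,0)$ contains the segment $[0,\sqrt A]\times\{\tau\}$ in its interior. So for some $\eta>0$ independent of $\kappa$, the point $(\lambda,\tau)$ is interior to $\mathcal C$ whenever $\Delta_m>A-\eta$.

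For small $\delta>0$, the function $H_{\lambda,\tau}$ is a convex combination of $H_{0,0}$ and $H_{(1+\delta)\lambda,(1+\delta)\tau}$. All three have the same maximum up to $o(1)$. Near-maximizers of $H_{\lambda,\tau}$ are therefore near-maximizers of $H_{0,0}$. Their overlaps vanish by the same remark. ∎

Both cases occur for the correctly specified likelihood.

**Corollary 4.2.** Let all $\alpha_k=1$ and $\rho=1$. Then $3<\kappa_*<b_*$. Numerically, $1/\kappa_*\approx0.314$ and $1/b_*\approx0.266$.

(i) If $\Delta_t\ge1/\kappa_*$, then maximum likelihood recovers the matrix for every $\Delta_m<1$.

(ii) If $1/b_*<\Delta_t<1/\kappa_*$, then maximum likelihood is blind for all $\Delta_m$ in an interval $(1-\eta,1)$. On that interval PCA recovers the matrix.

**Proof.** The inequalities are checked at the end of App. A. Here $\kappa=\Delta_m/\Delta_t$. In case (i) it is below $\kappa_*$ for every $\Delta_m<1$. In case (ii) it exceeds a fixed $\kappa_0>\kappa_*$ for $\Delta_m$ near $1$. Apply Theorem 4.1. ∎

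For instance, at $\Delta_t=1/3$ the ML-AMP threshold is $\Delta_m\approx0.60$, while maximum likelihood succeeds up to $\Delta_m=1$. For $\Delta_m$ just below $1$, *reducing* the tensor noise into the window of (ii) destroys this recovery. The likelihood then gives the tensor a large weight before its signal is strong enough to help.

## 5 The Bayes-AMP tensor transition at a positive weight

The parameter $a$ located the matrix transition. The parameter $c$ locates the tensor transition. Define $\kappa_t(\Delta_m)=\kappa(\Delta_m,C)>0$.

**Theorem 5.1.** Let $\Delta_m<A$, $0<c\le C$ and $\kappa=\kappa(\Delta_m,c)$. Then ERM recovers the matrix, and the following hold.

(i) If $\Delta_t<cq$, then ERM recovers the tensor. In particular, at $\kappa=\kappa_t(\Delta_m)$ it does so in the whole Bayes-AMP region $\Delta_t<Cq$.

(ii) If $\Delta_t>c+bt_1$, then near-minimizers satisfy
$$\mu_1^2\to\frac{c}{c+bt_1}\,q,\qquad\mu_3\to0,\qquad\mu_4\to0.$$
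If only $\Delta_t>cq$, there is $\varepsilon_0>0$ such that these limits hold for the near-minimizers with $|\mu_3\mu_4|\le\varepsilon_0$.

**Proof.** Take $a=\Delta_m$. Then (3.1) holds, and the proof of Theorem 3.1(i) gives matrix recovery.

(i) The matrix $B+hI_1$ is uniformly positive for every $h>0$. Letting $h\downarrow0$ in Proposition 2.4 gives $\max\bar H_{\lambda,0}\le\mathcal E+o(1)$. Proposition 2.3 with $\nu_k=\delta/\sqrt{\alpha_k}$ gives
$$\max\bar H_{\lambda,\tau}\ge\mathcal E+\delta^2\big(\sqrt{cq/\Delta_t}-1\big)-O(\delta^3)-o(1).$$
For small $\delta$ the two maxima differ by a positive constant. The two functions differ by a constant multiple of $\mu_1\mu_3\mu_4$. This product is therefore bounded away from zero on near-maximizers.

(ii) Let $f$ be the unit vector along $e_1-\langle e_1,u_0\rangle u_0$. For small $\eta>0$ and small $h\ne0$ of either sign, take
$$P=(h-h^2)u_0u_0^T+\eta ff^T+(1-\eta)(\alpha_3e_3e_3^T+\alpha_4e_4e_4^T).$$
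The Schur complement of $B+hI_1-P$ on the $u$ block has eigenvector $u_0$, with eigenvalue $h^2+o(1)$. On $u_0^\perp$ it is at least
$$\frac{a}{\alpha_2+a}\big(\Lambda(a)-\Lambda(A)\big)-|h|-\eta-o(1)>0.$$
Proposition 2.4 thus gives, uniformly on $\mathcal S$,
$$\bar H_{\lambda,0}+\frac h2\big(\langle u,u_0\rangle^2-s_1\big)+\frac\eta2\langle u,f\rangle^2+\frac{1-\eta}2(\alpha_3\nu_3^2+\alpha_4\nu_4^2)\le\mathcal E+O(h^2)+o(1). \tag{5.1}$$

Consider near-maximizers of $\bar H_{\lambda,\tau}$ with $b\nu_1^2\le(1-2\eta)^2\Delta_t$. Combine (5.1) for both signs of $h$ with (3.2) and Proposition 2.3, and let $h\to0$. This yields $\langle u,u_0\rangle^2\to s_1$ and $\langle u,f\rangle,\nu_3,\nu_4\to0$. Hence $\mu_1^2\to s_1q/r_1$, which is the stated limit.

If $\Delta_t>br_1=c+bt_1$, the restriction on $\nu_1$ holds on all of $\mathcal S$ for small $\eta$. Suppose instead that only $\Delta_t>cq$. A near-maximizer with $|\mu_3\mu_4|\le\varepsilon_0$ has $\bar H_{\lambda,0}\ge\mathcal E-O(\varepsilon_0)$. Then (5.1) forces $b\nu_1^2$ to be close to $bs_1q=cq$, so the restriction again holds for small $\varepsilon_0$ and $\eta$. ∎

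Beyond $\Delta_t=cq$, the tensor can therefore be recovered only with an overlap that jumps away from zero.

The proof also explains why no curriculum is needed. Before the tensor is recovered, the minimizer puts a fraction $s_1/r_1$ of the squared norm of $u$ on the PCA vector $u_0$, and fits noise with the rest. Fitting noise lowers the overlap by this factor. At $c=C$ it leaves the tensor transition where the sequential method has it.

## 6 Conclusion

Joint risk minimization reaches the Bayes-AMP matrix threshold for all weights up to $\kappa_*$, and this constant is sharp. It reaches the Bayes-AMP tensor threshold at the weight $\kappa_t$. For $\kappa\le\kappa_*$, the shift of the matrix threshold found in [1] thus comes from the algorithm. For larger weights the loss itself is at fault, and exact optimization does not remove the shift.

Three cases remain open: the ratios $\alpha_2<1$, the exact shifted threshold when $\Delta_t<\Delta_0$, and the tensor threshold for $\kappa<\kappa_t$.

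## A Solution of the auxiliary problem

We prove Lemma 2.2.

**Reduction to two variables.** Write $p=p_1$ and $z=p_3p_4$, and set
$$F(p)=g(p)+\min_{p_2}\,[\alpha_2g(p_2)-app_2],\qquad G(z)=\min_{p_3p_4=z}[\alpha_3g(p_3)+\alpha_4g(p_4)]-cz .$$
Both functions vanish at $0$ and diverge at $1$, and $b=\inf\,(F(p)+G(z))/(pz)$.

The first minimum is attained at $p_2=ap/(\alpha_2+ap)$, which gives
$$F'(p)=\frac{p\,\big(\alpha_2-a^2+a(1+a)p\big)}{(1-p)(\alpha_2+ap)} .$$

The second minimizer is unique, since $g$ is strictly convex in $\log p$. It satisfies $\alpha_kp_k^2/(1-p_k)=\omega^2$ for $k=3,4$, with a common $\omega>0$. Put
$$p_k=1-e^{-2\theta_k},\qquad \Theta=\theta_3+\theta_4,\qquad S=\tanh\theta_3+\tanh\theta_4,\qquad \bar c=c/C.$$
Then
$$\omega=2\sqrt{\alpha_k}\sinh\theta_k,\qquad z=\omega^2e^{-\Theta}/C,\qquad G'(z)=C(e^\Theta-\bar c).$$
A dot will denote $d/d\log\omega$, so that $\dot\theta_k=\tanh\theta_k$.

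**Two monotonicity properties.** Let $\epsilon_F=pF''/F'$ and $\epsilon_G=zG''/G'$. Explicitly,
$$\epsilon_F=1+\frac{a(1+a)p}{\alpha_2-a^2+a(1+a)p}+\frac p{1-p}-\frac{ap}{\alpha_2+ap},\qquad \epsilon_G=\frac{S}{(2-S)(1-\bar ce^{-\Theta})}.$$
The assumption $\alpha_2\ge1$ gives $a\le\alpha_2$, so the last two terms of $\epsilon_F$ together have positive derivative. Hence $\epsilon_F>1$, and $\epsilon_F$ is strictly increasing. Its limit at $0$ is $1$ if $a<A$, and $2$ if $a=A$.

The limit of $\epsilon_G$ at $0$ is $0$ if $c<C$, and $1/2$ if $c=C$. We claim that $\dot\epsilon_G>0$ wherever $\epsilon_G\le1$. At such a point $S\le1$, and
$$\frac{\dot\epsilon_G}{\epsilon_G}=\frac{2\dot S}{S(2-S)}-\frac{S\bar ce^{-\Theta}}{1-\bar ce^{-\Theta}} .$$
Since $\dot S>S-S^3$, the first term exceeds $2(1-S^2)/(2-S)$, which is at least $\min(1,2-2S)$. The second term is at most $S/(e^\Theta-1)<1$. It also equals $(2-S)\epsilon_G-S\le2-2S$. This proves the claim.

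**Uniqueness.** Both $pF'(p)$ and $zG'(z)$ increase strictly from $0$ to $\infty$. So $F+G$ is strictly convex in $(\log p,\log z)$. At fixed product $pz$ it is minimized on the curve
$$pF'(p)=zG'(z)=\sigma,\qquad\sigma\in(0,\infty).$$
Along this curve $d\log(pz)=d(F+G)/\sigma$. The derivative of $(F+G)/(pz)$ therefore has the sign of $K(\sigma)=\sigma-F-G$. We have $K(0+)=0$ and
$$K'(\sigma)=\frac{\epsilon_F\epsilon_G-1}{(1+\epsilon_F)(1+\epsilon_G)} .$$

By the monotonicity properties, $\epsilon_F\epsilon_G$ has positive derivative wherever it is at most $1$. For $(a,c)\in\mathcal D$ it starts below $1$, and both factors tend to infinity with $\sigma$. Thus $K$ first decreases and then increases to $+\infty$. It has a single zero $\sigma_*>0$, where it changes sign. This gives the unique minimizer $t$, and $b>0$. The sign change and the joint continuity of $K$ in $(\sigma,a,c)$ make $\sigma_*$, and hence $t$, continuous.

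**The corner.** At $(a,c)=(A,C)$, the product $\epsilon_F\epsilon_G$ starts at $1$, so it exceeds $1$ for all $\sigma>0$. Hence $K>0$ on $(0,\infty)$ there, and $\sigma_*\to0$ as $(a,c)\to(A,C)$. Since $\sigma\ge\omega^2(1-e^{-\Theta})$, also $t_3t_4\to0$. Finally
$$\kappa(a,c)\le\frac{b\,t_3t_4}{as_2}\le\frac{\Delta_0^2(\alpha_2+a)}{ac(1+a)}\,t_3t_4\to0 .$$

**The line $c=0$.** By (2.3), $bt_3t_4=t_1/(1-t_1)-at_2$ and $t_2=at_1/(\alpha_2+at_1)$. These identities give (2.2). In particular $\kappa_m(a)>\alpha_2/a^2-1$, which tends to infinity as $a\to0$.

For monotonicity it now suffices to show that $\kappa$ determines $a$. Put $m=at_1t_2$ and $n=(1+\kappa,1,\kappa,\kappa)$. Then (2.3) reads
$$\frac{\alpha_kt_k^2}{1-t_k}=mn_k,\qquad\sum_kn_k\psi(t_k)=1+\kappa,$$
where
$$\psi(t)=\frac{(1-t)g(t)}{t^2}=\frac12-\sum_{j\ge1}\frac{t^j}{(j+1)(j+2)} .$$
Each $t_k$ increases with $m$, and $\psi$ is strictly decreasing. So $\kappa$ determines $m$, then $t$, then $a=m/(t_1t_2)$. ∎

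**The constants of Corollary 4.2.** For $\alpha_k=1$ and $(a,c)=(1,0)$,
$$F=\log\frac{1+p}{1-p}-2p,\qquad G=2g(p_3),\qquad\sigma=\frac{2p^3}{1-p^2}=\frac{p_3^2}{1-p_3}.$$
To four decimals:

| $p$ | $p_3$ | $\sigma$ | $F$ | $G$ | $K$ |
|---|---|---|---|---|---|
| 0.60 | 0.5507 | 0.6750 | 0.1863 | 0.4987 | −0.0100 |
| 0.63 | 0.5859 | 0.8292 | 0.2228 | 0.5916 | 0.0147 |

So $0.6<t_1<0.63$, and $\kappa_*=2t_1/(1-t_1)>3$. Also $\kappa_*/b_*=t_3^2/t_2<0.586^2/0.375<1$. Solving $K=0$ numerically gives $t_1\approx0.614$, $\kappa_*\approx3.18$ and $b_*\approx3.76$.

## B Lower bound on the ground state

A *mixture* is a power series with nonnegative coefficients that converges in a neighborhood of the closed unit cube. For two points on a product of unit spheres, $R=(R_k)$ denotes their vector of inner products. Integrals use the uniform probability measure. We rely on three known results.

**(F1) Positivity** ([15]; see also [9, Lemma 3.2]). Consider a product of spheres of dimensions proportional to $N$. There is a random function $h_N$ which, given auxiliary random parameters, is centered Gaussian with variance uniformly $o(N)$, and which has the following property. For every $\varepsilon>0$, the probability that two samples from the Gibbs measure proportional to $e^{f+h_N}$ have $\min_kR_k<-\varepsilon$, averaged over $h_N$, tends to zero uniformly over deterministic continuous $f$.

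For the next two, let $X$ be centered Gaussian on the unit sphere of $\mathbb R^n$ with covariance $\phi(R)/n$, where $\phi$ is a mixture.

**(F2) Ground state** ([16, Proposition 2]). Suppose that $\phi'(1)<\phi''(1)$ and that $(\phi'')^{-1/2}$ is concave. Then
$$\mathbb E\max X\to R_0\sqrt{\phi''(R_0)}+\int_{R_0}^1\sqrt{\phi''},\qquad\text{where }\phi'(R_0)=R_0\phi''(R_0).$$
By rotation invariance, the linear term of $\phi$ plays the role of the external field in [16]. The constant term has no effect. For the condition on the radius of convergence, see [9, Remark 1.7].

**(F3) High temperature** ([17, Proposition 2.3], with [18] for odd terms). If $\phi\le g$ on $[0,1)$, then $n^{-1}\mathbb E\log\int e^{nX}\to\phi(1)/2$.

**Lemma B.1.** Let $X,\tilde X$ be centered Gaussian on a product of four unit spheres of dimensions proportional to $N$. Let their covariances be $\zeta(R)/N$ and $\tilde\zeta(R)/N$, for mixtures with $\zeta\le\tilde\zeta$ on $[0,1]^4$. Then
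$$\frac1N\mathbb E\log\!\int\! e^{NX}-\frac{\zeta(\mathbf 1)}2\ \ge\ \frac1N\mathbb E\log\!\int\! e^{N\tilde X}-\frac{\tilde\zeta(\mathbf 1)}2-o(1).$$
If also $\zeta(\mathbf 1)=\tilde\zeta(\mathbf 1)$, then $\mathbb E\max X\ge\mathbb E\max\tilde X-o(1)$.

**Proof.** Take $X,\tilde X,h_N$ independent. Adding $h_N$ to the exponents changes both free energies by $o(1)$. Let $\langle\cdot\rangle_s$ be the Gibbs average for $N(\sqrt sX+\sqrt{1-s}\,\tilde X)+h_N$. By Gaussian integration by parts, the left side minus the right side equals
$$\frac12\int_0^1\mathbb E\big\langle(\tilde\zeta-\zeta)(R)\big\rangle_s\,ds+o(1).$$
By (F1), applied conditionally on $X$ and $\tilde X$, this is at least $-o(1)$.

For the second claim, apply the first to $\beta X$ and $\beta\tilde X$, divide by $\beta$, and let $\beta\to\infty$ after $N\to\infty$. The processes have $O(1)$ expected Lipschitz constants, so the normalized free energies are within $O(\log\beta/\beta)$ of the expected maxima, uniformly in $N$. ∎

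**Proof of Proposition 2.3.** Condition on $M$ and the signals. Let $U=\{u_0,e_1\}^\perp$ and $W=v_0^\perp$. Restrict the maximum to the points of $\mathcal S$ with
$$u=\sqrt{s_1}\,u_0+u',\qquad v=\sqrt{s_2}\,v_0+v',\qquad\langle x,e_3\rangle=\nu_3,\qquad\langle y,e_4\rangle=\nu_4,$$
where $u'\in U$ and $v'\in W$ have squared norms $t_1$ and $t_2$. If $c=0$, take $\nu_3=\nu_4=0$. On this set
$$\bar H_{\lambda,\tau}=\sqrt{as_1s_2}\,\|M\|+\tau\sqrt c\,\langle u_0,e_1\rangle\nu_3\nu_4+\Big[\sqrt a\,M(u',v')+\sqrt{b/N}\,\underline Z(u,x,y)\Big].$$
If $c=0$, the first two terms vanish. Otherwise $\Lambda(\Delta_m)\ge\Lambda(a)$, so their sum is at least $(1+a)s_1+\tau\sqrt{cq}\,\nu_3\nu_4-o(1)$.

We turn to the bracket. The law of its tensor term is invariant under rotations of $U$, and that term does not involve $v'$. So the law of the maximum depends on $M|_{U\times W}$ only through its singular values.

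These are the singular values of $\Pi_UM=\Pi_UZ/\sqrt N$, where $\Pi$ denotes orthogonal projection. They interlace those of the Gaussian matrix $\Pi_{e_1^\perp}Z/\sqrt N$. The Marchenko–Pastur law has connected support, and the extreme singular values converge to its edges [19]. Hence the ordered singular values are uniformly $o(1)$-close to those of an independent matrix on $U\times W$ with $\mathsf N(0,1/N)$ entries. We may substitute this matrix at a cost of $o(1)$.

The bracket is now a Gaussian process on a product of four spheres. Since $bs_1=c$, its covariance is $\xi(p)/N$, where
$$p_k=\nu_k^2+(t_k-\nu_k^2)R_k,$$
with the convention $\nu_1=\nu_2=0$ in this formula. By (2.3) and Lemma B.1, its expected maximum is at least the sum of those of four independent processes with covariances $\alpha_kg(p_k)/N$, up to $o(1)$.

Now $g''(p)^{-1/2}=1-p$ is concave. The equation $g'(p)=(p-\nu_k^2)g''(p)$ has the solution $p=\nu_k$, and the condition $\phi'(1)<\phi''(1)$ is $\nu_k<t_k$. By (F2), the $k$-th expected maximum converges to
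$$\alpha_k\Big(\frac{\nu_k-\nu_k^2}{1-\nu_k}+\int_{\nu_k}^{t_k}\frac{dp}{1-p}\Big)=\alpha_k\big(\ell_k-g(\nu_k)\big).$$
Summing over $k$ and using Gaussian concentration completes the proof. ∎

## C Upper bound on the ground state

We prove Proposition 2.4. Condition on $M$ and the signals, and write $Q=B+hI_1-P$. On $\mathcal S$,
$$\bar H_{\lambda,0}+\tfrac12w^TPw=\tfrac12L+X(w)-\tfrac12w^TQw,$$
where
$$X(w)=\sqrt{b/N}\,\underline Z(u,x,y),\qquad L=(1+a+h)r_1+(\alpha_2+a)r_2+\alpha_3t_3+\alpha_4t_4 .$$

**Comparison with a linear process.** Put $V=br_1r_3r_4$. Let $D$ be block diagonal with scalar blocks $(V/r_1,\,0,\,V/r_3,\,V/r_4)$. Let $\chi_0$ be a standard Gaussian scalar and $\chi$ a standard Gaussian vector, independent of the rest. In terms of normalized inner products, the processes
$$X(w)+\sqrt{2V/N}\,\chi_0\qquad\text{and}\qquad\chi^TD^{1/2}w/\sqrt N$$
have covariances $\frac VN(R_1R_3R_4+2)$ and $\frac VN(R_1+R_3+R_4)$.

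The variances agree. The first covariance dominates the second on $[-1,1]^3$, because the difference is multilinear and is nonnegative at the vertices. Slepian's inequality, which allows a common deterministic shift, gives
$$e^{NV}\,\mathbb E\,e^{N\max_{\mathcal S}(X-w^TQw/2)}\le\mathbb E\,e^{N\max_{\mathcal S}(\chi^TD^{1/2}w/\sqrt N-w^TQw/2)} .$$

On $\mathcal S$ we have $w^TDw=3V$. Replace $Q$ by $Q+D$ on the right, compensate by $3V/2$, and then maximize over all $w$. The right side is at most
$$e^{3NV/2}\,\mathbb E\,e^{\chi^TD^{1/2}(Q+D)^{-1}D^{1/2}\chi/2}=e^{3NV/2}\Big(\frac{\det(Q+D)}{\det Q}\Big)^{1/2}.$$
By Markov's inequality, the maximum in Proposition 2.4 is at most
$$\frac12\Big[L+V+\frac1N\log\frac{\det(Q+D)}{\det Q}\Big]+o(1). \tag{C.1}$$

**The determinants.** Setting $\lambda=0$ and $P=0$ changes $Q$ by a matrix of bounded rank and norm. For small $|h|$ it preserves uniform positivity, since $a<A$. The log-determinants therefore change by $O(1)$, and we may make this substitution.

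For $k=3,4$, (2.3) gives $\alpha_k+V/r_k=\alpha_k/(1-t_k)$. These two blocks contribute $\alpha_3\ell_3+\alpha_4\ell_4$ to the normalized log-ratio.

Consider next the $(u,v)$ block with diagonal entries $\zeta_1,\zeta_2$. Its normalized log-determinant tends to
$$J=\alpha_2\log\zeta_2+\int\log(\zeta_1-ax/\zeta_2)\,\pi(dx),$$
where $\pi$ is the limiting spectral law of $ZZ^T/N$. The Marchenko–Pastur equation states that
$$\int\frac{\pi(dx)}{\Lambda(\beta)-x}=\frac{\beta}{\alpha_2+\beta},\qquad0<\beta<A.$$
Parametrize $\zeta_1=1/m_1+am_2$ and $\zeta_2=\alpha_2/m_2+am_1$, with $\beta=am_1m_2<A$. Then $\zeta_1\zeta_2/a=\Lambda(\beta)$. The last identity and its integral give
$$\partial_{\zeta_1}J=m_1,\qquad J=-\log m_1-\alpha_2\log m_2+am_1m_2+\text{const}.$$

At $h=0$, the matrix $Q$ corresponds to $m=(1,1)$. By (2.3), $Q+D$ corresponds to $m=(1-t_1,1-t_2)$. Hence
$$\frac1N\log\frac{\det(Q+D)}{\det Q}\to\sum_k\alpha_k\ell_k+a(t_1t_2-t_1-t_2)-ht_1+O(h^2).$$
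Substitute this in (C.1). Use $(\alpha_2+a)s_2=(1+a)s_1$ and
$$at_1t_2+V=\xi(t)=\sum_k\alpha_k(\ell_k-t_k).$$
The result is $\mathcal E+hs_1/2+O(h^2)+o(1)$. ∎

## D Weak signals do not move the ground state

We show that $\Gamma(\lambda,\tau)\le\Gamma(0,0)+o(1)$ when $\lambda^2<A$ and $\tau^2<b_*$, for every $\kappa$.

Let $\mathbb P_1$ be the law of $(M,T)$, and let $\mathbb P_0$ be its law at $\lambda=\tau=0$. The likelihood ratio is an integral over unit vectors:
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\int\exp\Big(N\big[\lambda M(u,v)+\tau T(u,x,y)\big]-\frac N2(\lambda^2+\tau^2)\Big)\,dw .$$
Under $\mathbb P_0$, the bracket is a centered Gaussian process with mixture $\zeta(R)=\lambda^2R_1R_2+\tau^2R_1R_3R_4$.

Choose $\theta<1$ with $\lambda^2\le A\theta^2$ and $\tau^2\le b_*\theta^3$. By (2.3) at $(a,c)=(A,0)$,
$$\zeta(R)\le\sum_k\alpha_kg(\theta R_k)\qquad\text{on }[0,1]^4 .$$
Lemma B.1 and (F3) give $\mathbb E_0\log(d\mathbb P_1/d\mathbb P_0)\ge-o(N)$. By Gaussian concentration, for each $\varepsilon>0$ the likelihood ratio exceeds $e^{-\varepsilon N}$ w.h.p. under $\mathbb P_0$. Every event $\Omega$ therefore satisfies
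$$\mathbb P_0(\Omega)\le e^{\varepsilon N}\,\mathbb P_1(\Omega)+o(1).$$

Fix $\delta>0$ and take
$$\Omega=\Big\{\max_w\big[M(u,v)+\sqrt\kappa\,T(u,x,y)\big]<\Gamma(\lambda,\tau)-\delta\Big\}.$$
By rotation invariance, the law of this maximum under $\mathbb P_1$ does not depend on the signals. Gaussian concentration then gives $\mathbb P_1(\Omega)\le e^{-N\delta^2/(2+2\kappa)}$. For small $\varepsilon$ we get $\mathbb P_0(\Omega)\to0$.

Under $\mathbb P_0$ the same maximum concentrates at $\Gamma(0,0)$. Hence $\Gamma(0,0)\ge\Gamma(\lambda,\tau)-\delta-o(1)$, and $\delta$ is arbitrary. ∎
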